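# Perceptron-like Algorithms for Learning to Rank when Ties are Broken at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Many listwise ranking methods replace each relevance vector by one compatible full ranking, breaking ties at random. We ask how much this replacement costs an online learner, when a linear scoring function separates the relevance grades with margin $\gamma$. For binary relevance, it costs only a constant factor. We give a polynomial time perceptron-like algorithm that sees only the tie-broken rankings and has expected cumulative NDCG and MAP induced loss $O(1/\gamma^2)$, for any number of rounds and of documents per query. This order is optimal even for learners that see the relevance vectors. The algorithm rests on an identity between rankings that cancels the effect of hidden ties exactly. With $L$ grades in every query, the optimal loss is $2^L/\gamma^2$ up to a factor $O(\log L)$. If the number of grades in a query is unknown, the optimal loss over $T$ rounds is $\sqrt T/\gamma$ up to a factor $O(\sqrt{\log T})$, already for three grades. If ties are broken adversarially, it is linear in $T$.

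## 1 Introduction

A learning to rank algorithm outputs rankings, but its training data usually consist of relevance grades, and many documents share a grade. Methods that need a full ranking as their target therefore pick one that is compatible with the grades. This is done in large margin methods based on structured prediction [4] and in ListMLE [10, 12]. The same kind of data arises when an annotator must return a strict order of items, some of which are equally good.

Chaudhuri and Tewari [5] objected to this step and designed their SLAM surrogates to avoid it. They obtained a perceptron-like algorithm with bounded cumulative NDCG and MAP induced loss under a margin condition. They later showed that the optimal bound is of order $1/\gamma^2$, whatever the number $m$ of documents per query [6]. Both papers leave the objection unquantified. Does breaking the ties destroy information that the learner needs, or do existing methods only use the remaining information badly?

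To our knowledge, this question has not been studied. Work on ties in learning to rank changes the loss or the model so as to use ties that are observed [10, 13]. Alon, Moran and Moran [1] study a learner that is handed a wrongly ordered pair, whereas our difficulty is to find such a pair. A tied pair behaves like a classification example with noise rate exactly $1/2$. Guarantees for halfspaces under bounded noise [9] need a rate below $1/2$, so they do not apply.

We make three contributions. First, for binary relevance, we turn one tie-broken ranking into an update whose expectation is supported exactly on the pairs that the learner ordered wrongly. Second, we use this update in a perceptron-like algorithm that attains the optimal order of [6] from strictly weaker feedback. Third, we show that this is special to two grades and to random tie-breaking. The table gives the bounds on expected cumulative NDCG induced loss for large $T$, up to absolute constants. None of them depends on $m$.

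| Distinct grades in a query | Tie-breaking | Lower bound | Upper bound |
|---|---|---|---|
| exactly 2 | random | $1/\gamma^2$ | $1/\gamma^2$, in polynomial time |
| exactly $L\ge3$ | random | $2^L/\gamma^2$ | $2^L\log L/\gamma^2$ |
| unknown, at most $L$ (for $L\ge 3$) | random | $\sqrt T/\gamma$ | $\sqrt{LT\log (LT)}/\gamma$ |
| exactly 2 | adversarial | $T$ | $T$ |

Proofs are in the appendix.

## 2 Problem Definition

A query is a matrix $X\in\mathbb R^{m\times d}$, whose rows $X_i$ have Euclidean norm at most 1, together with a relevance vector $R$. A *ranking* $y=(y_1,\dots,y_m)$ lists the documents from top to bottom. It is *compatible* with $R$ if $R_{y_1}\ge\dots\ge R_{y_m}$. We write $[k]=\{1,\dots,k\}$.

In round $t$, an adversary chooses $(X^t,R^t)$ with knowledge of all earlier rounds. The learner sees $X^t$ and predicts a ranking $\pi^t$. It then receives a ranking $y^t$ drawn uniformly from those compatible with $R^t$. **It never sees $R^t$.** The sequence has *margin* $\gamma\in(0,1]$ if there is a fixed $u$ with $\|u\|\le1$ such that
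$$\langle u,X^t_i-X^t_j\rangle\ge\gamma\quad\text{whenever } R^t_i>R^t_j .$$
This is the condition of [5]. It places no restriction on the scores of tied documents.

Round $t$ is a *mistake* if $\pi^t$ is not compatible with $R^t$, and $M_T$ is the number of mistakes in $T$ rounds. The NDCG induced loss is
$$1-\frac1{Z(R)}\sum_{p=1}^m\frac{2^{R_{\pi_p}}-1}{\log_2(p+1)},$$
where $Z(R)$ is the largest possible value of the sum. This loss and the MAP induced loss lie in $[0,1]$ and vanish on compatible rankings, so their cumulative values are at most $M_T$. We prove upper bounds for $M_T$ and lower bounds for the NDCG induced loss.

Treating $y^t$ as the truth fails. The structured perceptron [8] adds $\sum_pA_p(X_{y_p}-X_{\pi_p})$ to $w$, for position weights $A_1>A_2\ge A_3$. Repeat the query with scalar features $(0,\frac12,1)$ and $R=(0,1,1)$, ordering equal scores by index. When $w>0$, the update lowers $w$ by $(A_1-A_2)/2$ with probability $1/2$ and is otherwise zero. When $w\le0$, there is a mistake and $w$ rises by at most $A_1-A_3$. Since $w$ stays bounded below, $\mathbb E M_T=\Omega(T)$.

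## 3 An Unbiased Update for Binary Relevance

In this section and the next, relevance is binary and every query has both relevant and irrelevant documents. We identify $R$ with the set of relevant documents, so that $0<r:=|R|<m$. The learner does not know $r$.

We name the documents by their predicted positions, so that $\pi=(1,\dots,m)$. A pair $i>j$ is *wrongly ordered* if $i\in R$ and $j\notin R$. A set is *initial* if it equals $[k]$ for some $0<k<m$. Thus the prediction is a mistake exactly when $R$ is not initial.

Let $S_k(y)=\{y_1,\dots,y_k\}$. We call $k$ a *cut* of $y$ if $S_k(y)$ is initial, and we call $y$ *connected* if it has no cut. A connected $y$ proves that the learner made a mistake, but does not say where. The pair $(y_1,y_m)$ is certainly not tied, but it may expose a mistake with probability only $4/m^2$. Any other pair may be tied, and an update on a tied pair can undo about $1/\gamma$ correct updates.

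### 3.1 A Splicing Identity

Ties can be cancelled by signed counting. A direct calculation shows that
$$\mathbf 1[i\text{ is first}]+\mathbf 1[j\text{ is last}]-\mathbf 1[j\text{ immediately follows }i]$$
has expectation $\frac{m-1}{r(m-r)}$ if $i\in R$ and $j\notin R$, and expectation zero otherwise. This signal is too weak when both classes are large, and the statistic fluctuates even when the prediction is correct. We need a more flexible version.

Greek letters will denote possibly empty sequences of documents, and also their sets of entries. Let $I_R(y)$ indicate that $y$ is compatible with $R$.

**Lemma 1.** *Let $(\alpha,i,\beta,j,\zeta)$ be a ranking. For any ordering $\xi$ of $\beta\cup\zeta$ and any ordering $\chi$ of $\alpha\cup\beta$,*
$$\begin{aligned}I_R(\alpha,i,\beta,j,\zeta)&+I_R(i,\alpha,j,\xi)-I_R(\alpha,i,j,\xi)\\&+I_R(\chi,i,\zeta,j)-I_R(\chi,i,j,\zeta)=I_R(i,\alpha,\beta,\zeta,j).\end{aligned}$$

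The right side vanishes unless $i\in R$ and $j\notin R$. We use the freedom in $\xi$ and $\chi$ to keep the correction terms connected, and to spread them over many rankings.

Call a sequence *tangled* if it has length at most 1 or its largest entry precedes its smallest. Let $\omega(\xi)$ be 1 if $|\xi|\le1$, 2 if $\xi$ is longer and tangled, and 0 otherwise. A pair $i>j$ is *usable* for $y$ if $y=(\alpha,i,\beta,j,\zeta)$ is connected and

- $\alpha$ is empty or $\alpha\cup\{i,j\}$ is not initial, and
- $\zeta$ is empty or $\alpha\cup\beta$ is not initial.

A *proposal* is a family of functions $F_{ij}(y)\ge0$ that vanish unless $(i,j)$ is usable for $y$. For a uniformly random ranking $y'$, put
$$\begin{aligned}H_{ij}(\alpha)&=(m-|\alpha|-1)\,\mathbb E[F_{ij}(y')\mid y'\text{ begins with }(\alpha,i)],\\ H'_{ij}(\zeta)&=(m-|\zeta|-1)\,\mathbb E[F_{ij}(y')\mid y'\text{ ends with }(j,\zeta)].\end{aligned}$$
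The *corrected proposal* $f_{ij}(y)$ is $F_{ij}(y)$ plus every one of the following terms that applies, with $\alpha$ and $\zeta$ nonempty:
$$\begin{array}{ll}
+\,\omega(\xi)H_{ij}(\alpha)\ \text{ if } y=(i,\alpha,j,\xi),\quad & -\,\omega(\xi)H_{ij}(\alpha)\ \text{ if } y=(\alpha,i,j,\xi),\\[2pt]
+\,\omega(\chi)H'_{ij}(\zeta)\ \text{ if } y=(\chi,i,\zeta,j), & -\,\omega(\chi)H'_{ij}(\zeta)\ \text{ if } y=(\chi,i,j,\zeta).
\end{array}\tag{1}$$
We write $\mathbb E_R$ for expectation when $y$ is uniform among the rankings compatible with $R$.

**Lemma 2.** *The function $f_{ij}$ vanishes on rankings that are not connected. If $(i,j)$ is wrongly ordered, then $\mathbb E_Rf_{ij}\ge\mathbb E_RF_{ij}$. Otherwise $\mathbb E_Rf_{ij}=0$.*

### 3.2 Choice of the Proposal

We need a proposal that finds a wrongly ordered pair with constant probability and has small corrections. For $S\subseteq[m]$, let
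$$N(S)=|\{j\in[m-1]:j\notin S,\ j+1\in S\}|,\qquad n(S)=\min(|S|,m-|S|).$$
Call $S$ *smooth* if $1\le N(S)\le n(S)/256$. If $R$ is neither initial nor smooth, many pairs $(j+1,j)$ are wrongly ordered. If $R$ is smooth, then $y$ reveals $r$ approximately, because smooth prefixes rarely occur by chance.

**Lemma 3.** *Fix the first $p$ entries of $y$ and order the rest uniformly. The probability that $S_k(y)$ is smooth for some $k\ge2p$ is at most $m^{-8}$.*

We take $F=F^a+F^b+F^c$. Each summand gives weight 1 to the following pair, provided that it exists and is usable:

- (a) the pair $(y_1,\,y_1-1)$;
- (b) the pair $(y_m+1,\,y_m)$;
- (c) if $\Lambda=\{k:S_k(y)\text{ is smooth}\}$ is nonempty, the largest of the first $\lfloor\max\Lambda/2\rfloor$ entries of $y$, paired with the smallest of the last $\lfloor(m-\min\Lambda)/2\rfloor$ entries.

We compute the corrections for $F^a$ and $F^b$ exactly. In each correction for $F^c$, we replace the conditional expectation by one random sample. From now on $f_{ij}$ denotes the resulting coefficient, and $\mathbb E_R$ includes this sampling.

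**Theorem 4.** *The coefficients $f_{ij}$ can be computed from $y$ in time $O(m^2)$. For every $R$ with $0<|R|<m$:*

1. *$\mathbb E_Rf_{ij}\ge0$, with equality unless $(i,j)$ is wrongly ordered.*
2. *If $R$ is initial, every $f_{ij}$ is zero almost surely. Otherwise $\sum_{i>j}\mathbb E_Rf_{ij}\ge2^{-10}$.*
3. *$\mathbb E_R\big(\sum_{i>j}|f_{ij}|\big)^2\le24^2$.*

## 4 Perceptron-like Algorithm for Tie-Broken Rankings

> **Algorithm 1.** Set $w^1=0$. For $t=1,\dots,T$:
> 1. Receive $X^t$ and predict by sorting $X^tw^t$ in decreasing order.
> 2. Receive $y^t$. Name the documents by their predicted positions and compute the $f_{ij}$.
> 3. Set $w^{t+1}=w^t+\sum_{i>j}f_{ij}\,(X^t_i-X^t_j)$.

A round takes time $O(m^2+md)$. The algorithm has no learning rate and does not need $\gamma$ or $T$. It updates only after mistakes, although it is not told when they occur.

### 4.1 Theoretical Bound on Cumulative Loss

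As in [5], we first give a bound that does not assume separability. Let
$$h_t(u)=\max_{R^t_i>R^t_j}\big(1-\langle u,X^t_i-X^t_j\rangle\big)_+ .$$

**Theorem 5.** *Suppose that every query has exactly two distinct grades. With $C=2^{16}$, Algorithm 1 satisfies, for every $u\in\mathbb R^d$,*
$$\mathbb E M_T\le C\,\mathbb E\sum_{t=1}^Th_t(u)+C^2\|u\|^2 .$$

**Corollary 6.** *Under margin $\gamma$, the expected cumulative NDCG or MAP induced loss of Algorithm 1 is at most $C^2/\gamma^2$. If the queries are also i.i.d. and $\tau$ is uniform on $[T]$, then $w^\tau$ has expected loss at most $C^2/(\gamma^2T)$ on a fresh query.*

The constant is large and we have not optimized it. Without the restriction to polynomial time, Theorem 7 below gives $80/\gamma^2$.

## 5 Multi-Graded Relevance

Theorem 4 has no analogue for three grades. Take four documents, with $\{1,2\}$ more relevant than $\{3,4\}$, and let exactly one of these two pairs be tied. If the other pair is graded in a random direction, the law of $y$ is the same whichever pair is tied. By property 1, $\mathbb Ef_{21}=0$ when $\{1,2\}$ is tied. It must then also be zero when $(2,1)$ is the only wrongly ordered pair, which contradicts property 2.

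A bounded loss is still possible if the learner knows how many grades occur. Let $L_t\le L$ be the number of distinct grades in $R^t$.

**Theorem 7.** *If $L_t$ is revealed along with $y^t$, there is a learner such that, under margin $\gamma$,*
$$\mathbb EM_T\le2^{L+3}\ln(6L)/\gamma^2 .$$

**Theorem 8.** *If $L_t$ is not revealed, there is a learner, given $L$, $T$ and $\gamma$, such that under margin $\gamma$,*
$$\mathbb EM_T=O\big(\sqrt{LT\log(2LT)}/\gamma\big).$$

Both learners keep a weighted pool of perceptrons and are not computationally efficient. Splitting a learner into weighted copies, one for each possible explanation of the feedback, goes back to Auer and Long [2]. Letting the copies guess when to update is due to Ben-David, Pál and Shalev-Shwartz [3]. What we add is that cuts serve as an observable proxy for the hidden loss, and that the number of explanations needed does not grow with $m$.

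## 6 Lower Bounds

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $L\ge3$, $\gamma\le1/(4L)$ and $d\ge1+1/\gamma^2$. Against any learner, an adversary with margin $\gamma$ can force expected cumulative NDCG induced loss at least*

1. *$c\min\{T,1/\gamma^2\}$, with exactly two grades per query, even if $R^t$ is revealed;*
2. *$cT$, with exactly two grades per query, if the adversary may choose the compatible ranking $y^t$;*
3. *$c\min\{T,\sqrt T/\gamma\}$, with two or three grades per query, if $L_t$ is not revealed;*
4. *$c\min\{T,\sqrt T/\gamma,2^L/\gamma^2\}$, with exactly $L$ grades per query.*

When relevance vectors are observed, the optimal loss is $O(1/\gamma^2)$ for any number of grades [6]. The growth in parts 2–4 is therefore caused entirely by tie-breaking.

The proof of part 3 also works with two documents and the relevance vectors $(1,1)$, $(1,0)$, $(0,1)$. So Corollary 6 does need both grades to occur in each query.

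## 7 Conclusion

For binary relevance, random tie-breaking keeps enough information for a perceptron to learn at the optimal rate, although the structured perceptron fails to do so. For graded relevance, the objection of [5] holds against every algorithm. The loss is exponential in the number of grades, and it is unbounded if that number is unknown.

Two questions remain. We do not know whether the logarithmic factors in Theorems 7 and 8 are needed. We also do not know whether a polynomial time learner can have bounded loss with exactly three grades.

## References

[1] N. Alon, S. Moran and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

[2] P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.

[3] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[4] O. Chapelle, Q. Le and A. Smola. Large margin optimization of ranking measures. *NIPS Workshop on Machine Learning for Web Search*, 2007.

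[5] S. Chaudhuri and A. Tewari. Perceptron-like algorithms and generalization bounds for learning to rank. arXiv:1405.0591, 2014.

[6] S. Chaudhuri and A. Tewari. Perceptron-like algorithms for online learning to rank. arXiv:1508.00842, 2015.

[7] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[8] M. Collins. Discriminative training methods for hidden Markov models. *EMNLP*, 2002.

[9] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

[10] R. Jagerman, J. Kiseleva and M. de Rijke. Modeling label ambiguity for neural list-wise learning to rank. arXiv:1707.07493, 2017.

[11] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] F. Xia, T.-Y. Liu, J. Wang, W. Zhang and H. Li. Listwise approach to learning to rank: theory and algorithm. *ICML*, 2008.

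[13] K. Zhou, G.-R. Xue, H. Zha and Y. Yu. Learning to rank with ties. *SIGIR*, 2008.

## Appendix

We use three observations throughout.

- A set that contains $i$ but not some $j<i$ is not initial.
- A tangled sequence cannot be split into a nonempty prefix and a nonempty suffix with every prefix entry smaller than every suffix entry. In particular, no cut of $y$ splits a tangled subsequence of $y$.
- *Mirror symmetry.* Reverse every ranking, rename each document $k$ as $m+1-k$, and exchange relevant with irrelevant. This preserves compatibility, connectedness, smoothness, usability and rule (c). It exchanges rule (a) with rule (b), and $H$ with $H'$.

### A.1 Proof of Lemma 1

The value $I_R(y)$ depends only on the set $S_r(y)$. Let $p<q$ be the positions of $i$ and $j$ in the first ranking. Number the six terms from left to right.

- If $r<p$, terms 1 and 3 cancel, terms 4 and 5 cancel, and term 2 equals term 6.
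- If $p\le r<q$, terms 2 and 3 cancel, terms 4 and 5 cancel, and term 1 equals term 6.
- If $r\ge q$, terms 2 and 3 cancel, terms 1 and 5 cancel, and term 4 equals term 6. ∎

### A.2 Proof of Lemma 2

A uniformly random tangled ordering of a given set equals $\xi$ with probability $\omega(\xi)/|\xi|!$. Exactly $(m-|\alpha|-1)!$ rankings begin with $(\alpha,i)$. So $H_{ij}(\alpha)$ is the sum of $F_{ij}$ over these rankings, divided by $(m-|\alpha|-2)!=|\xi|!$. The same holds for $H'$ and $\chi$. Writing $\delta_y$ for the indicator function of the ranking $y$, definition (1) becomes
$$f_{ij}=\sum_{y'=(\alpha,i,\beta,j,\zeta)}F_{ij}(y')\;\mathbb E_{\xi,\chi}\big[\delta_{y'}+\delta_{(i,\alpha,j,\xi)}-\delta_{(\alpha,i,j,\xi)}+\delta_{(\chi,i,\zeta,j)}-\delta_{(\chi,i,j,\zeta)}\big].$$
Here $\xi$ and $\chi$ are uniform tangled orderings of $\beta\cup\zeta$ and $\alpha\cup\beta$. The second and third terms cancel if $\alpha$ is empty, and the last two cancel if $\zeta$ is empty.

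Suppose that $F_{ij}(y')>0$ and $\alpha$ is nonempty. Every proper prefix of $(i,\alpha,j,\xi)$ or $(\alpha,i,j,\xi)$ is a prefix of $y'$, or contains $i$ but not $j$, or has entries $\alpha\cup\{i,j\}$, or splits $\xi$. None of these is initial, so both rankings are connected. The last two terms follow by mirror symmetry. This proves the first claim.

Now average over the $r!(m-r)!$ compatible rankings. Lemma 1 gives
$$\mathbb E_Rf_{ij}=\frac1{r!\,(m-r)!}\sum_{y'=(\alpha,i,\beta,j,\zeta)}F_{ij}(y')\,I_R(i,\alpha,\beta,\zeta,j).$$
Since $0<r<m$, every term vanishes unless $i\in R$ and $j\notin R$. In that case $I_R(i,\alpha,\beta,\zeta,j)\ge I_R(y')$. ∎

### A.3 Proof of Lemma 3

Fix $k\ge2p$ and let $n=\min(k,m-k)$. A smooth set of size $k$ exists only if $n\ge256$, so assume this. Then $m\ge512$ and $x:=m/n\ge2$.

Write a set $S$ as a binary word, prepend a 1 and append a 0. The word changes value in exactly $2N(S)+1$ of its $m+1$ gaps, and these gaps determine $S$. For smooth $S$ of size $k$, we have $2N(S)+1\le h:=3n/256$. The number of such sets is therefore at most
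$$\sum_{l\le h}\binom{m+1}{l}\le\Big(\frac{e(m+1)}h\Big)^h\le(256x)^h\le x^{9h}\le x^{n/9}.$$

The set $S_k(y)$ is uniform over $\binom{m-p}{k-p}$ values. Both $k-p$ and $m-k$ are at least $n/2$, and $m-p\ge m/2$. Hence
$$\binom{m-p}{k-p}\ge\binom{m-p}{\lfloor n/2\rfloor}\ge x^{(n-1)/2}.$$
So $S_k(y)$ is smooth with probability at most $x^{n/9-(n-1)/2}\le x^{-n/3}$.

The function $n\ln(m/n)$ is concave on $[256,m/2]$. For $m\ge512$, it is at least $\frac{256}9\ln m$ at both endpoints. Thus $x^{-n/3}\le m^{-9}$, and a union bound over $k$ finishes the proof. ∎

### A.4 Proof of Theorem 4

Sampling preserves expectations, and a nonnegative sample with mean zero is zero almost surely. So Lemma 2 gives property 1. If $R$ is initial, every compatible ranking has the cut $r$, which gives the first half of property 2.

For the second half, let $R$ not be initial, so that $N(R)\ge1$. By Lemma 2, it suffices to show that the sum of $\mathbb E_RF_{ij}$ over wrongly ordered pairs is at least $2^{-10}$.

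**Case 1: $R$ is not smooth.** By mirror symmetry, assume that $r=n(R)$. Fix one of the $N(R)$ wrongly ordered pairs with $i=j+1$. Let $J$ be the set of irrelevant documents other than $j$. Consider the event that

- $y_1=i$;
- $J$ appears in tangled order; and
- some member of $J$ precedes $j$, unless $J$ is empty.

These conditions are independent, so the event has probability at least $1/(4r)$.

On this event write $y=(i,\beta,j,\zeta)$, where $\zeta\subseteq J$. A prefix that ends before $j$ is not initial. Every other proper prefix splits the tangled sequence $J$. Hence $y$ is connected. If $\zeta$ is nonempty, then $\beta$ contains a nonempty proper prefix of $J$ and omits the rest of $J$, so $\beta$ is not initial. Thus $(i,j)$ is usable and $F^a_{ij}(y)=1$. Summing over the pairs gives at least $N(R)/(4r)>2^{-10}$.

**Case 2: $R$ is smooth.** Let $i=\max R$ and $j=\min R^c$. This pair is wrongly ordered. The probability that $i$ is among the first $\lfloor r/2\rfloor$ entries and precedes $\min R$ is
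$$\sum_{p=1}^{\lfloor r/2\rfloor}\frac{r-p}{r(r-1)}\ge\frac{\lfloor r/2\rfloor\lceil r/2\rceil}{r(r-1)}\ge\frac14 .$$
Independently, with probability at least $1/4$, $j$ is among the last $\lfloor(m-r)/2\rfloor$ entries and follows $\max R^c$.

Suppose that both events hold, and write $y=(\alpha,i,\beta,j,\zeta)$. Both classes appear in tangled order and $R$ is not initial, so $y$ is connected. The set $\alpha\cup\{i,j\}$ omits a relevant document, which is smaller than $i$. The set $\alpha\cup\beta$ omits $j$ and contains an irrelevant document, which is larger than $j$. Hence $(i,j)$ is usable.

We always have $r\in\Lambda$. Given the first $r$ entries of $y$, the rest are uniformly ordered, and conversely. By Lemma 3 and its mirror image, outside an event of probability $2m^{-8}$,
$$\max\Lambda<2r\qquad\text{and}\qquad m-\min\Lambda<2(m-r).$$
The first window in rule (c) then lies in $R$ and contains $i$. The second lies in $R^c$ and contains $j$. So $\mathbb E_RF^c_{ij}\ge\frac1{16}-2m^{-8}\ge2^{-10}$.

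**Second moment.** The uncorrected proposal has total weight at most 3.

For $F^b$, we have $H'_{ij}(\zeta)=0$ for nonempty $\zeta$. Usability of $(i,j)$ for $(\alpha,i,\beta,j)$ does not depend on the order of $\beta$. Hence $H_{ij}(\alpha)=F^b_{ij}(\alpha,i,\beta,j)\le\mathbf 1[i=j+1]$. Let $Q$ count the positions $p$ with $y_p=y_{p+1}+1$. The corrections for $F^b$ then have total absolute value at most $2+2Q$. By symmetry, so do those for $F^a$.

Within a class of size $s$, at most $s-1$ pairs can contribute to $Q$. Each does so with probability $1/s$, and any two do so with probability $1/(s(s-1))$. The count within the class therefore has second moment at most 2. One further position lies between the classes. So the $L^2$ norm of $Q$ is at most $1+2\sqrt2\le4$.

For $F^c$, at most $4m$ terms of (1) apply to a given $y$, over all pairs. Each sampled term has absolute value at most $2m$. A sample for $H_{ij}(\alpha)$ is nonzero only if $y'$ has a smooth prefix of length at least $2(|\alpha|+1)$. By Lemma 3 this has probability at most $m^{-8}$, and likewise for $H'$. These terms are all zero if $m<512$. Otherwise their $L^2$ norms sum to at most $4m\cdot2m\cdot m^{-4}\le1$.

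By the triangle inequality, $\sum|f_{ij}|$ has $L^2$ norm at most $3+(4+4\cdot4)+1=24$.

**Running time.** One pass over a ranking finds all its cuts and all the values $N(S_k)$. So $F$ can be evaluated in time $O(m)$. The corrections need $O(m)$ evaluations. ∎

### A.5 Proof of Theorem 5 and Corollary 6

We run Novikoff's argument [7] in expectation. Let $z=w^{t+1}-w^t$, and condition on the past and on $(X^t,R^t)$. If there is no mistake, then $z=0$. Otherwise let $V=\sum_{i>j}\mathbb Ef_{ij}$, which lies in $[2^{-10},24]$. For $i>j$ we have $\langle w^t,X^t_i-X^t_j\rangle\le0$. Theorem 4 therefore gives
$$\mathbb E\langle u,z\rangle\ge V(1-h_t(u))\ge2^{-10}-24h_t(u),\qquad\mathbb E\langle w^t,z\rangle\le0,\qquad\mathbb E\|z\|^2\le48^2 .$$

Put $M=\mathbb EM_T$ and $h=\mathbb E\sum_th_t(u)$. Summing over rounds, $\mathbb E\|w^{T+1}\|^2\le48^2M$, and so
$$2^{-10}M-24h\le\mathbb E\langle u,w^{T+1}\rangle\le48\|u\|\sqrt M\le2^{-11}M+2^9\cdot48^2\|u\|^2 .$$
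Rearranging proves the theorem, since $48\cdot2^{10}\le C$.

Under the margin condition $h_t(u/\gamma)=0$, which gives the first part of the corollary. For i.i.d. queries, $w^t$ is independent of query $t$. So $w^\tau$ makes a mistake on a fresh query with probability $\mathbb EM_T/T$. ∎

### A.6 Proof of Theorem 7

Given a vector $w$, name the documents by their positions in the ranking that $w$ predicts. The ranking $y$ consists of $L_t$ *blocks* of equal grade, ordered independently and uniformly. Of the $m-1$ gaps between its entries, $L_t-1$ are *boundaries* between blocks. The vector $w$ makes a mistake exactly when some boundary is not a cut.

An *inversion* is a pair $(y_p,y_q)$ with $p<q$ and $y_p>y_q$. It *spans* the gaps $p,\dots,q-1$. A gap is spanned by some inversion exactly when it is not a cut. Let $\mathcal I(w,y)$ be a smallest set of inversions spanning all such gaps. The *children* of $w$ are the vectors $w+X_i-X_j$ for $(i,j)\in\mathcal I(w,y)$. A child is *valid* if $R_i>R_j$.

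If $w$ makes a mistake, some member of $\mathcal I(w,y)$ spans a boundary, so $w$ has a valid child. Passing to a valid child raises $\langle u,w\rangle$ by at least $\gamma$ and $\|w\|^2$ by at most 4. Starting from $0$, this can happen at most $\kappa:=4/\gamma^2$ times.

With probability at least $2^{-L}$, all blocks are tangled. Then no cut lies inside a block. Moreover, two inversions span all gaps inside a block of size at least 2: its first entry with its smallest, and its largest entry with its last. Adding at most one inversion per boundary gives $|\mathcal I(w,y)|\le3L$.

The learner keeps a pool of weighted vectors, initially the vector $0$ with weight 1. It predicts with a vector drawn in proportion to the weights. A vector raises an *alarm* if, in its naming, $y^t$ has fewer than $L_t-1$ cuts and $|\mathcal I(w,y^t)|\le3L$. Each such vector is replaced by its children, each with $1/(6L)$ times its weight.

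Let $W_t$ be the total weight before round $t$. An alarm implies a mistake, so following valid children shows that $W_{T+1}\ge(6L)^{-\kappa}$.

Let $p_t$ be the fraction of weight that makes a mistake, and $a_t$ the fraction that raises an alarm. Then $\mathbb Ea_t\ge2^{-L}\,\mathbb Ep_t$ and $\ln(W_{t+1}/W_t)\le-a_t/2$. Therefore
$$\mathbb EM_T=\sum_t\mathbb Ep_t\le2^{L+1}\kappa\ln(6L).\qquad∎$$

### A.7 Proof of Theorem 8

We keep the notation of A.6.

**Few children suffice.** In a block, let $l$ be the length of the longest final run of entries that exceed the first entry. Then $\Pr(l\ge2L)\le1/(2L+1)$. The entry just before this run is the first entry or forms an inversion with it. So $l+1$ inversions suffice to span the gaps in the block that are not cuts. By a union bound over the blocks, with probability at least $1/2$,
$$|\mathcal I(w,y)|\le 2L^2+L\le3L^2 .$$

**Cuts measure mistakes.** Let $U$ be the number of cuts of a uniform permutation of $s$ items. Any $k$ given gaps are all cuts with probability at most $(s-k)!/s!$. Hence $\mathbb E\binom Uk\le1/k!$, and in particular $\mathbb EU\le1$. For $0<\eta\le1/2$, put $x=e^\eta-1\le\eta+\eta^2$. Expanding $(1+x)^U$ gives
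$$\ln\mathbb Ee^{\eta U}\le x\,\mathbb EU+x^2\le\eta\,\mathbb EU+4\eta^2 .$$

Let $U_t(w)$ be the number of cuts of $y^t$ in the naming given by $w$. Let $U_{t,b}(w)$ be the number of cuts of block $b$, viewed as a permutation on its own. Then
$$U_t(w)\le L_t-1-\mathbf 1[w\text{ errs}]+\sum_bU_{t,b}(w),$$
with equality if $w$ does not err.

Condition on the past and on $(X^t,R^t)$. The $U_{t,b}(w)$ are independent, and their laws do not depend on $w$. Put $\mu_t=L_t-1+\sum_b\mathbb EU_{t,b}\le2L$. Then
$$\mathbb E\,e^{\eta(U_t(w)-\mu_t)}\le e^{4L\eta^2}\Big(1-\frac\eta2\mathbf 1[w\text{ errs}]\Big).\tag{2}$$

**The learner.** It starts and predicts as in A.6. After round $t$, it multiplies the weight of each $w$ by $e^{\eta U_t(w)}$. If $|\mathcal I(w,y^t)|\le3L^2$, it then adds the children of $w$, each with $1/(3L^2T)$ times the new weight of $w$. No vector is removed.

In the analysis we also divide all weights by $e^{\eta\mu_t}$, which does not change the predictions. By (2) and Jensen's inequality,
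$$\mathbb E\ln W_{T+1}\le1+4L\eta^2T-\frac\eta2\,\mathbb EM_T .$$

Now follow one path through the pool. Start at $0$, and move to a valid child whenever the current vector errs and its children are added. There are at most $\kappa$ moves. Each mistake causes a move with conditional probability at least $1/2$, so the path makes at most $2\kappa$ mistakes in expectation. Along the path, $U_t-\mu_t$ has conditional mean zero in rounds without a mistake, and is always at least $-2L$. Hence
$$\mathbb E\ln W_{T+1}\ge-4\eta L\kappa-\kappa\ln(3L^2T).$$

Put $B=1+\kappa\ln(3L^2T)$. The two bounds give
$$\mathbb EM_T\le8L\eta T+2B/\eta+8L\kappa .$$
If $LB\le T$, take $\eta=\sqrt{B/(4LT)}\le1/2$ to get $\mathbb EM_T\le16\sqrt{LTB}$. Otherwise the same bound follows from $M_T\le T$. ∎

### A.8 Proof of Theorem 9

Let $K=\min\{T,\lfloor1/(2\gamma^2)\rfloor\}$ and $n=\lfloor T/K\rfloor$. We use $K$ phases of $n$ rounds and ignore any remaining rounds. Take orthonormal vectors $e_0,\dots,e_K$ and independent uniform signs $\sigma_k$. Put
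$$u=\tfrac12e_0+\gamma\sum_{k=1}^K\sigma_ke_k,\qquad\text{so that }\|u\|\le1 .$$

In phase $k$, documents $a$ and $b$ have features $(e_0\pm e_k)/2$. Further documents $c_l$, with $1\le l\le2(L-2)$, have features $-2l\gamma e_0$. Call the one of $a,b$ with the higher score under $u$ the *favourite*. Consecutive scores differ by at least $\gamma$, so any grading that is monotone in the score has margin $\gamma$. We average over the signs, which suffices because some fixed choice is at least as bad for the learner. Parts 1–3 use only $a$, $b$ and $c_1$.

Call a round *decisive* if the favourite is the only document of the highest grade $g$. In every decisive round below, $Z(R)\le\sum_i(2^{R_i}-1)\le5\cdot2^{g-1}$. If the favourite is not ranked first, swapping it to the top gains at least $2^{g-1}(1-1/\log_23)$ before normalization. So the loss is then at least $1/14$.

**Part 1.** Only the favourite is relevant. In the first round of each phase, the learner fails to rank it first with probability at least $1/2$. The expected loss is at least $K/28$.

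**Part 2.** In each round, a fair coin chooses $y=(a,b,c_1)$ or $y=(b,a,c_1)$. If the favourite comes first, it alone is relevant. Otherwise both $a$ and $b$ are relevant. The feedback is compatible with $R$ and independent of the signs. So each round has expected loss at least $\frac12\cdot\frac12\cdot\frac1{14}$, and there are $Kn\ge T/2$ rounds.

**A testing bound.** In parts 3 and 4, each round is independently decisive with probability $\varepsilon$. The feedback in phase $k$ is i.i.d. with a law $P_{\sigma_k}$. Let
$$\Delta=\sum_y\frac{(P_+(y)-P_-(y))^2}{P_+(y)+P_-(y)}\ \ge\ \sum_y\Big(\sqrt{P_+(y)}-\sqrt{P_-(y)}\Big)^2 .$$
The right side is the squared Hellinger distance. It is subadditive over independent samples, and is at least the squared total variation distance [11, Section 2.4]. If $n\Delta\le1/4$, the two laws of the feedback from a phase are therefore within total variation $1/2$. In each round, the learner then fails to rank the favourite first with probability at least $1/4$, independently of whether that round is decisive. The expected loss is at least $Kn\varepsilon/56$.

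**Part 3.** In a decisive round, the favourite has grade 2 and the other of $a,b$ has grade 1. Otherwise both have grade 1. Document $c_1$ has grade 0. Here $\Delta=2\varepsilon^2$, so we may take $\varepsilon=1/(16\sqrt n)$. The loss is $\Omega(K\sqrt n)=\Omega(\min\{T,\sqrt T/\gamma\})$.

**Part 4.** Let $q=L-2$. Group the documents into the top pair $\{a,b\}$ and the $q$ lower pairs $\{c_1,c_2\},\dots,\{c_{2q-1},c_{2q}\}$. In each round, exactly one pair is split into two grades and every other pair is tied. The grades $L-1,\dots,0$ are assigned in order of score, so all $L$ of them occur. With probability $\varepsilon\le1/2$ the top pair is split. Otherwise a uniformly random lower pair is split.

Let $s=\pm1$ record whether $a$ precedes $b$ in $y$. Let $\nu$ count the lower pairs that appear in order of score. Then
$$P_\sigma(y)=2^{-q}\big(\varepsilon\,\mathbf 1[s=\sigma]+(1-\varepsilon)\nu/q\big).$$
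Taking expectations over $\nu\sim\mathrm{Binomial}(q,\frac12)$ and using $\mathbb E\frac1{\nu+1}\le\frac2{q+1}$,
$$\Delta=2\,\mathbb E\frac{\varepsilon^2}{\varepsilon+2(1-\varepsilon)\nu/q}\le2\varepsilon2^{-q}+2\varepsilon^2\,\mathbb E\frac{2q}{\nu+1}\le2\varepsilon2^{-q}+8\varepsilon^2 .$$
The choice $\varepsilon=\frac1{16}\min\{1/\sqrt n,\,2^q/n\}$ gives $n\Delta\le1/4$. The loss is
$$\Omega\big(K\min\{\sqrt n,2^q\}\big)=\Omega\big(\min\{T,\ \sqrt T/\gamma,\ 2^L/\gamma^2\}\big).\qquad∎$$
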